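# Independent Component Analysis and zeros of the wavelet contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet contrast of independent component analysis (ICA) compares a density with the product of its marginals after projection at a level $j$. For the Haar wavelet, it vanishes when the rounded outputs are independent. We determine the mixing matrices that it can fail to detect.

Assume that the source log-densities are analytic, with bounded derivatives from order two on, and that at most one source is Gaussian. Then a single level, however coarse, separates the sources, with one exception: outputs may come in pairs $S+S'$ and $\rho(S-S')$ with $\rho$ rational. This exception occurs at every level. In particular, $45^\circ$ is the only mixing angle that the Haar contrast can miss in the plane. Giving the outputs incommensurable scales removes the exception and yields a consistent method at fixed resolution.

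## 1. Introduction

ICA recovers independent signals from linear mixtures. One observes $X=AS$ in $\mathbb R^d$, where $A$ is invertible and the sources $S_1,\dots,S_d$ are independent. The usual method transforms $X$ linearly until a measure of dependence, called a contrast, vanishes. A linear transform of $X$ is again a mixture, so the method is sound if the contrast vanishes only when $A$ is a scaled permutation matrix.

Let $f_A$ be the density of $X$, let $f_A^\star$ be the product of its marginals, and let $P_j$ be the projection at level $j$ of a multiresolution analysis. Barbedor (2005, 2006) proposed the wavelet contrast
$$C_j^2=\|P_j(f_A-f_A^\star)\|_2^2 .$$
In those papers it approximates $\|f_A-f_A^\star\|_2^2$, with a bias of order at most $2^{-2js}$ in the Besov class $B_{s2\infty}$, and $j$ grows with the sample size. We ask whether this bias creates false solutions. *At a fixed level $j$, for which matrices $A$ can $C_j^2$ vanish?*

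### Independence of linear forms

Kac (1939) and Bernstein (1941) showed that two independent variables with independent sum and difference are Gaussian. Darmois (1953) and Skitovich (1954) extended this to arbitrary linear forms, and Comon (1994) deduced the identifiability of ICA. See Kagan et al. (1973) and Forré (2026) for accounts of this theory. It applies to contrasts that see the characteristic function, at least near the origin, such as those of Bach and Jordan (2002) or Eriksson and Koivunen (2003).

A zero Haar contrast only says that the integer parts $\lfloor 2^jX_\ell\rfloor$ are independent. Rounding folds high frequencies onto low ones, so the classical functional equation is lost.

The work on quantization that we know of concerns other questions. Rásonyi (2016) identifies location and scale from rounded values, using tail behaviour as we do. Hyttinen et al. (2021) treat binary observations of nonstationary sources. Barin-Pacela et al. (2023) recover quantized factors from discontinuities of the density. Weiss (2026) uses subtractive dithering to turn quantization into additive noise. We know of no earlier version of the Darmois–Skitovich theorem that obtains exact normality from independence of rounded forms.

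### Wavelet ICA at a fixed level

We show that, for regular analytic sources, the Darmois–Skitovich theorem survives rounding except in the original configuration of Kac and Bernstein. In that configuration we construct counterexamples. The positive results also hold for spline wavelets of any order.

The proof uses cells far from the origin, whose mass concentrates at one corner. Moving such a cell to infinity while holding one source fixed reveals the successive derivatives of that source's log-density at a fixed point. For a sum and a difference, the corner is symmetric and hides the odd derivatives. The tools are classical: the finite differences of Darmois and Skitovich, the doubling argument of Hyers (1941), Laplace's method, and the almost periodic functions of Bohr (1947).

Section 2 fixes notations. Section 3 gives the positive results, and Section 4 the counterexamples and the way to avoid them. The technical work is in two appendices.

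## 2. Notations

- *Wavelets*

  Let $\kappa$ be the B-spline of order $r\ge1$, the $r$-fold convolution of $1_{[0,1)}$. Then $P_j$ projects onto the closed span of the functions $\prod_\ell\kappa(2^jx_\ell-k_\ell)$, $k\in\mathbb Z^d$. The case $r=1$ is the Haar wavelet, and $r\ge2$ gives the Battle–Lemarié wavelets. Replacing $S$ by $2^jS$, we may take $j=0$ in the proofs.

  Let $\vartheta_1,\dots,\vartheta_d$ be independent of each other and of $X$, each a sum of $r-1$ independent uniform variables on $[0,1]$. For the Haar wavelet, $\vartheta=0$. Put $K=\lfloor X-\vartheta\rfloor$. Then $\mathbb P(K=k)=\int f_A(x)\prod_\ell\kappa(x_\ell-k_\ell)\,dx$, so $C_0^2=0$ is equivalent to
  $$K_1,\dots,K_d\ \text{ are independent.}\tag{I}$$

- *Sources*

  A density $f$ on $\mathbb R$ is **regular of order $p$** if it is positive and $\log f$ is of class $C^p$, with bounded derivatives of orders $2,\dots,p$. It is **regular analytic** if it is real analytic and regular of every order. Examples are the Student and logistic laws, finite Gaussian mixtures, and any bounded variable plus independent Gaussian noise.

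  Let $f_i$ be the density of $S_i$ and $U_i=-\log f_i$. If $U_i''\le C_0$, integrating the quadratic upper bound for $U_i$ at $s$ gives
  $$1\ge\sqrt{2\pi/C_0}\,\exp\big(-U_i(s)+U_i'(s)^2/2C_0\big).$$
  So $f_i$ is bounded, and after adding a constant to $U_i$ we may assume
  $$U_i\ge1,\qquad |U_i'|\le C\sqrt{U_i}.\tag{1}$$

- *Matrices*

  Let $a_i$ be the columns of $A$ and $b_i$ the rows of $B=A^{-1}$, so that $b_i\cdot a_{i'}=\delta_{ii'}$. Then $f_A$ is proportional to $e^{-U}$, where
  $$U(x)=\sum_iU_i(b_i\cdot x).$$
  A row is **mixed** if it has at least two nonzero entries. It is **rational** if it is proportional to an integer vector. If $b_i$ is not rational, $b_i\cdot\mathbb Z^d$ is dense in $\mathbb R$.

- *Differences and sequences*

  Write $\Delta_vg(x)=g(x+v)-g(x)$, and let $(e_\ell)$ be the canonical basis. Given a partition of $\{1,\dots,d\}$ into groups, a function is **additive** if it is a sum of functions each depending on the variables $x_I$ of one group $I$. Equivalently, its double differences in two distinct groups vanish.

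  We say that $k\to\infty$ **obliquely** in $\mathbb Z^d$ if $|k|\to\infty$ and $\min_\ell|k_\ell|/|k|$ stays bounded away from zero. In such limits, additive functions need only be defined when all coordinates are large.

  A Bohr set is a set $\{v\in\mathbb Z^d:\operatorname{dist}(\Theta v,\mathbb Z^N)\le\epsilon\}$, where $\Theta$ is a real matrix and $\epsilon>0$. Bohr sets in $\mathbb Z$ have bounded gaps. A bounded sequence $G$ on $\mathbb Z^d$ is **almost periodic** if, for every $\eta>0$, we have $\|\Delta_vG\|_\infty\le\eta$ for all $v$ in some Bohr set. This class is stable under linear combinations, translations and uniform limits. An almost periodic sequence that tends to zero obliquely is zero, as one sees by taking $v=n(1,\dots,1)$.

Constants $C$ may depend on $A$, on $r$ and on the sources.

## 3. Zeros of the wavelet contrast

Call $A$ a **Bernstein matrix** if, after permuting its rows and its columns, it is block diagonal with blocks of size one or of the form
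$$\begin{pmatrix}c&c'\\ \rho c&-\rho c'\end{pmatrix},\qquad \rho\in\mathbb Q,\quad \rho cc'\ne0.\tag{2}$$
A plane rotation has the form (2) exactly when its angle is an odd multiple of $45^\circ$.

| Mixing matrix | Sources | Contrast at a given level |
|---|---|---|
| not a Bernstein matrix | all regular analytic sources | positive |
| no mixed row of $A^{-1}$ is rational | all sources regular of order 4 | positive |
| Bernstein matrix | some regular analytic sources | zero (Haar) |

*Table 1. Summary, when $A$ is not a scaled permutation and at most one source is Gaussian.*

**Proposition 3.1 (Zeros at a single level)**

*Let the sources be regular analytic, with at most one Gaussian. If $C_j^2=0$ for one level $j$ and one spline order $r$, then $A$ is a Bernstein matrix.*

**Proof.** By Lemma 6.1, each row of $B$ that is not mixed forms a block of size one. Remove these blocks. Condition (I) still holds for the remaining coordinates, and all remaining rows are mixed.

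By Proposition 5.1 there are $\tau_i,q_\ell>0$ such that the matrix
$$O=\big(\sqrt{\tau_i/q_\ell}\;b_{i\ell}\big)$$
is orthogonal. Call row $i$ **balanced** if it has exactly two nonzero entries and these have equal modulus in $O$. By orthogonality, the supports of two balanced rows are equal or disjoint.

We take as **groups** the supports of the rows that are both balanced and rational, together with the remaining singletons. A row is **spread** if its support meets at least two groups. A spread row is therefore never both balanced and rational.

By Proposition 5.2, a spread row satisfies $U_i^{(p)}(0)=0$ for every $p\ge3$. Since $U_i$ is analytic, $S_i$ is Gaussian. Hence at most one row is spread.

A group $I$ contains the supports of at most $|I|$ rows. If exactly one row were spread, all groups but one would contain the supports of exactly $|I|$ rows. By orthogonality, the spread row would vanish on all those groups, a contradiction.

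So no row is spread, and each group $I$ carries exactly $|I|$ rows. Since all rows are mixed, no group is a singleton. Each group thus carries a balanced rational row $(\beta,\beta')$ of $B$, and a second row which, by orthogonality, is proportional to $(\beta,-\beta')$. The inverse of this block has the form (2), with $\rho=\beta/\beta'$. ∎

Analyticity is used only for rational rows.

**Proposition 3.2 (Irrational mixtures)**

*Let the sources be regular of order 4, and assume that no mixed row of $B$ is rational. If $C_j^2=0$ for one level $j$ and one spline order $r$, then $f_A=f_A^\star$.*

**Proof.** Remove the blocks of size one as above. All groups are now singletons, so all rows are spread. By Proposition 5.2, $U_i'''$ vanishes on the dense set $b_i\cdot\mathbb Z^d$, hence everywhere. By Proposition 5.1, $U_i''=\tau_i$ and the Hessian of $U$ is diagonal. So $e^{-U}$ factorizes. ∎

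Some assumption on the tails is unavoidable, since a mixture supported in one cell has zero Haar contrast. Our proofs do not cover the Daubechies wavelets $D2N$ with $N\ge2$, whose scaling functions change sign. We also do not know whether analyticity can be dropped from Proposition 3.1, or whether the blocks (2) can be missed when $r\ge2$.

## 4. Mixtures that the Haar contrast cannot see

For the Haar wavelet, Proposition 3.1 has a full converse.

**Proposition 4.1 (Undetected mixtures)**

*For every Bernstein matrix $A$ and every level $j$, there are regular analytic sources, none of them Gaussian, whose Haar contrast $C_j^2$ vanishes.*

**Proof.** Distinct blocks give independent outputs. For a block of size one, take a logistic source.

For a block (2), write the outputs as $S+T$ and $\rho(S-T)$. Let $n_0$ be the numerator of $\rho$ and put $\delta=2^{-j}/|n_0|$. The Haar cell is almost surely determined, coordinate by coordinate, by $\lfloor(S+T)/\delta\rfloor$ and $\lfloor(S-T)/\delta\rfloor$. By scaling we may take $\delta=1$.

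Let $\gamma$ be the $N(0,\sigma^2)$ density, with any $\sigma>0$. It suffices to find non-Gaussian regular analytic densities $f,g$ such that $f\otimes g$ and $\gamma\otimes\gamma$ give the same mass to every diamond
$$D=\{(s,t):\lfloor s+t\rfloor=m,\ \lfloor s-t\rfloor=m'\}.$$

*An identity.* Let $\chi,\psi$ be smooth, even and 1-periodic. On the boundary of $D$, either $s+t$ or $s-t$ is an integer, so $\chi(s)=\chi(t)$ and $\psi(s)=\psi(t)$ there. Suppose that
$$Y'=\psi\gamma,\qquad Z'=\chi g.$$
Integrating first in $s$ on the left, and first in $t$ on the right, gives
$$\iint_D(\chi Y)'(s)\,g(t)=\iint_D\psi(s)\gamma(s)\,\chi(t)g(t)=\iint_D\gamma(s)\,(\psi Z)'(t).$$
Consequently $\iint_Df\otimes g=\iint_D\gamma\otimes\gamma$ as soon as
$$f=\gamma+(\chi Y)',\qquad g+(\psi Z)'=\gamma.\tag{3}$$

*Solution of (3).* Let $0<\epsilon\le1/8$, let $\theta=\int\gamma(s)\cos2\pi s\,ds$, and let $\theta'\in[-1,1]$. Put
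$$\psi=\epsilon(\cos2\pi s-\theta),\qquad \chi=\cos2\pi s-\theta',\qquad H=1+\chi\psi\in[\tfrac12,\tfrac32],$$
$$\Lambda(s)=\int_0^s\frac{\chi\psi'}H,\qquad W=\frac{e^\Lambda\chi}H .$$
The integrand of $\Lambda$ is odd and periodic, so $\Lambda$ and $W$ are even and periodic. The integral $\int W\gamma$ is positive for $\theta'=-1$ and negative for $\theta'=1$. Choose $\theta'$ so that it vanishes. Define
$$Y=\int_{-\infty}^s\psi\gamma,\qquad Z=e^{-\Lambda}\int_{-\infty}^sW\gamma,\qquad f=H\gamma+\chi'Y,\qquad g=\frac{\gamma-\psi'Z}H .$$
Differentiation gives $Z'=\chi g$, and then (3). Both $f$ and $g$ are analytic. Both have integral one, because $Y$ and $Z$ vanish at $\pm\infty$.

*Regularity.* For $F=\psi$ or $F=W$ we have $\int F\gamma=0$, so
$$\zeta_F(s):=\frac1{\gamma(s)}\int_{-\infty}^sF\gamma=-\int_0^\infty F(s+t)\,e^{-(2st+t^2)/2\sigma^2}dt .$$
This function is odd. The last formula, used for $s\ge0$, shows that it tends to zero at infinity and that all its derivatives are bounded. Now
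$$f/\gamma=H+\chi'\zeta_\psi,\qquad g/\gamma=(1-\psi'e^{-\Lambda}\zeta_W)/H .$$
Both ratios are $1+O(\epsilon)$ uniformly in $s$, with bounded derivatives of all orders. For small $\epsilon$, $f$ and $g$ are therefore regular analytic densities.

A ratio of two Gaussian densities that is bounded above and away from zero is constant. Our ratios are asymptotic to the nonconstant periodic functions $H$ and $1/H$. So neither $f$ nor $g$ is Gaussian. ∎

### Implementation issues

The variables $S+T$ and $S-T$ have the same variance. Normalizing all outputs to unit variance therefore produces $\rho=\pm1$, which is an exceptional value. A different normalization avoids the problem.

**Proposition 4.2 (An exact contrast at fixed resolution)**

*Let the sources be regular analytic with finite variances, with at most one Gaussian. Fix any level $j$.*

1. *If the standard deviations of $X_1,\dots,X_d$ have pairwise irrational ratios, then $C_j^2=0$ if and only if $A$ is a scaled permutation matrix.*
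2. *For arbitrary invertible $A$, let $\Sigma$ be the covariance of $X$, and $\hat\Sigma$ the empirical covariance of $n$ independent observations. Let $\Omega=\operatorname{diag}(\sqrt2,\sqrt3,\sqrt5,\dots)$ contain the square roots of the first $d$ primes. Let $\hat R$ minimize, over orthogonal $R$, the plug-in Haar contrast of the sample transformed by $\Omega R\hat\Sigma^{-1/2}$. Then almost surely every limit point $R$ of $\hat R$ makes $R\Sigma^{-1/2}A$ a scaled permutation matrix.*

**Proof.** In a block (2), the ratio of the two standard deviations is $|\rho|\in\mathbb Q$. So part 1 follows from Proposition 3.1.

The Haar contrast of $WX$ is $2^{jd}$ times the squared $\ell_2$ distance between the array of cell probabilities and the product of its marginals. In terms of $X$, the cells and the marginal slabs are intersections of at most $2d$ half-spaces. Empirical probabilities converge almost surely, uniformly over such sets (Vapnik and Chervonenkis, 1971).

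Two probability vectors satisfy $\sum_k(\hat\pi_k-\pi_k)^2\le2\sup_k|\hat\pi_k-\pi_k|$. Hence the plug-in contrast converges to the true contrast uniformly in $W$. The true contrast is continuous on invertible matrices, and vanishes at $\Omega R_0\Sigma^{-1/2}$ for some orthogonal $R_0$. So it vanishes at $\Omega R\Sigma^{-1/2}$ for every limit point $R$, and part 1 applies. ∎

## 5. Appendix 1 – Propositions

**Proposition 5.1 (Gaussian tails)**

*Assume (I), that the sources are regular of order 2, and that all rows of $B$ are mixed. Then there are $\tau_i>0$ such that $U_i'(s)=\tau_is+o(|s|)$, and $Q=\sum_i\tau_ib_ib_i^T$ is a diagonal matrix $\operatorname{diag}(q_\ell)$. In particular,*
$$\nabla U(x)=Qx+o(|x|),\tag{4}$$
*and the matrix $(\sqrt{\tau_i/q_\ell}\,b_{i\ell})$ is orthogonal.*

**Proof.** By (1), $U$ varies by $O(\sqrt{U(x)})$ within bounded distance of $x$. Put $\lambda_\ell(y)=-\log\mathbb P(K_\ell=\lfloor y\rfloor)$. Condition (I) gives
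$$U(x)=\sum_\ell\lambda_\ell(x_\ell)+O\big(\sqrt{U(x)}\big),\qquad x\in\mathbb R^d.\tag{5}$$

For $R\ge1$ let $M(R)=\max_i\sup_{|s|\le R}U_i(s)$, so that $M(R)\le CR^2$. Fix $i$, and $\ell\ne\ell'$ with $b_{i\ell}b_{i\ell'}\ne0$. Apply to (5), at $x=sa_i$, the three differences with steps $te_\ell/b_{i\ell}$, $te_{\ell'}/b_{i\ell'}$ and $ta_i$. The first two remove the functions $\lambda$, and the third removes the other sources. Thus
$$|\Delta_t^3U_i(s)|\le C\sqrt{M(CR)}\le CR,\qquad |s|,|t|\le R.\tag{6}$$
With $E_i(t)=U_i(t)+U_i(-t)-2U_i(0)$, it follows that
$$|E_i(2t)-4E_i(t)|=|\Delta_t^4U_i(-2t)|\le C\sqrt{M(CR)},\qquad |t|\le R.\tag{7}$$
Hence $4^{-n}E_i(2^n)$ converges to some $\tau_i\ge0$.

The functions $4^{-n}U_i(2^n\cdot)$ have uniformly bounded second derivatives, and their values and slopes at $0$ tend to zero. So they are relatively compact in $C^1_{\rm loc}$. By (6), every limit has zero third differences, and therefore equals $\tau_is^2/2$. This proves $U_i'(s)=\tau_is+o(|s|)$. By (5), the quadratic form $x^TQx/2=\lim4^{-n}U(2^nx)$ has no cross terms, so $Q$ is diagonal.

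Suppose that some $\tau_i$ is zero. The rows with $\tau_i>0$ span the range of $Q$, which is a coordinate subspace. By Lemma 6.1 they form a block. Removing it, we may assume that all $\tau_i$ vanish.

Summing (7) over the scales $2^nt$, and using $U_i(t)\le E_i(t)+2U_i(0)$, we get
$$M(R)\le C\sum_{n\ge0}4^{-n}\sqrt{M(C2^nR)} .$$
Let $m(\beta)=\sup_{R\ge1}R^{-\beta}M(R)$. Then $m(2)<\infty$ and $m(\beta/2)\le C'\sqrt{m(\beta)}$, with $C'\ge1$ independent of $\beta\in(0,2]$. Iterating gives $M\le C'^2$. This contradicts the integrability of $e^{-U_i}$. ∎

From now on, groups and spread rows are those defined in the proof of Proposition 3.1. Let $\xi_1,\dots,\xi_d$ be independent Gamma variables of shape $r$ and scale one. For $x$ with no zero coordinate, put
$$c_{i,p}(x)=\frac1{p!}\,\mathbb E\Big(\sum_\ell\frac{b_{i\ell}\,\xi_\ell}{q_\ell x_\ell}\Big)^p=\sum_{|\alpha|=p}\frac{\mathbb E\xi^\alpha}{\alpha!}\,b_i^\alpha\,(Qx)^{-\alpha}.$$
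We say that bounded Lipschitz functions $g_1,\dots,g_d$ satisfy $(\mathrm R_p)$ if, as $k\to\infty$ obliquely,
$$\sum_ic_{i,p}(k)\,g_i(b_i\cdot k)=\text{an additive function of }k+o(|k|^{-p}).\tag{$\mathrm R_p$}$$
A row that is not spread contributes an additive term. So the sum may always be restricted to the spread rows.

**Proposition 5.2 (Derivatives at the grid points)**

*Under the assumptions of Proposition 5.1, let the sources be regular of order $p_0+1$, where $p_0\ge3$. Then $U_i^{(p_0)}(b_i\cdot k)=0$ for every spread row $i$ and every $k\in\mathbb Z^d$.*

**Proof.** We first show that $U$ is additive on $\mathbb Z^d$. We then prove the following statement by induction on $p=1,\dots,p_0$.

$(\mathrm H_p)$ *For $|\alpha|=p$ and $k\in\mathbb Z^d$, the derivative $\partial^\alpha U(k)$ vanishes if the support of $\alpha$ meets two groups. It depends only on $k_I$ if that support lies in the group $I$.*

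For $k$ with no zero coordinate, put
$$w_k(t)=\prod_\ell\kappa\big(\operatorname{sgn}(k_\ell)\,t_\ell\big),\qquad L(k)=-\log\int e^{-U(k+t)}w_k(t)\,dt .$$
Since $\kappa(-t)=\kappa(t+r)$ almost everywhere, (I) shows that $L$ is additive. Write $z(k)=\nabla U(k)$. Lemma 6.2, with $\pi_k(t)=U(k+t)-U(k)-z\cdot t$, gives obliquely
$$L(k)=U(k)+r\sum_\ell\log|z_\ell(k)|+O(|k|^{-2}).\tag{8}$$

- *Order zero.* Fix $u,u'\in\mathbb Z^d$. The increments $\Delta_uz$ are bounded, so $\Delta_u\log|z_\ell|\to0$ obliquely. Applying $\Delta_u\Delta_{u'}$ to (8) shows that the functions $g_i=\Delta_{b_i\cdot u}\Delta_{b_i\cdot u'}U_i$ satisfy $(\mathrm R_0)$. Since $c_{i,0}=1$, Lemma 6.3 shows that for every spread row
  $$k\mapsto\Delta_t\Delta_{t'}U_i(b_i\cdot k)\ \text{ is almost periodic for all }t,t'\in b_i\cdot\mathbb Z^d.\tag{9}$$

  Let $\ell,\ell'$ lie in distinct groups. Only spread rows contribute to $\Delta_{e_\ell}\Delta_{e_{\ell'}}U(k)$, so this sequence is almost periodic. By (8) it tends to zero obliquely, hence it vanishes. Thus $U$ is additive on $\mathbb Z^d$.

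- *Almost periodicity at higher orders.* Below, $(\mathrm R_p)$ will hold with $g_i=\Delta_{b_{ih}}U_i'$ when $p=1$, and with $g_i=U_i^{(p)}$ when $p\ge2$. In both cases $g_i(b_i\cdot k)$ is almost periodic for every spread row, for the following reasons.

  If the row is rational, it is not balanced, and Lemmas 6.3 and 6.5 apply. Otherwise let $t\to0$ through nonzero elements of $b_i\cdot\mathbb Z^d$. Then $g_i$ is the uniform limit of $t^{-1}\Delta_t\Delta_{b_{ih}}U_i$, or of $t^{-p}\Delta_t^pU_i$, and (9) applies. So Lemma 6.4 is available at every order.

- *Order one.* Since $U$ is additive on $\mathbb Z^d$, (8) shows that $\sum_\ell\log|z_\ell|$ is additive up to $O(|k|^{-2})$. Apply $\Delta_{e_h}$ and use (4):
  $$\sum_\ell\frac{\Delta_{e_h}z_\ell(k)}{q_\ell k_\ell}=\text{an additive function}+o(|k|^{-1}).$$
  Up to the factor $r$, this is $(\mathrm R_1)$ for $g_i=\Delta_{b_{ih}}U_i'$. By Lemma 6.4, $\Delta_{e_h}z_\ell(k)$ depends only on $k_I$, where $I$ is the group of $\ell$.

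  If $h\notin I$, it follows that $z_\ell(k+ne_h)=z_\ell(k)+n\Delta_{e_h}z_\ell(k)$. The left side is $o(n)$ by (4). Hence $\Delta_{e_h}z_\ell=0$, which proves $(\mathrm H_1)$.

- *Order $p\ge2$.* By Taylor's formula,
  $$U(k+t)=U(k)+z\cdot t+\pi_k(t)+\frac1{p!}\sum_iU_i^{(p)}(b_i\cdot k)(b_i\cdot t)^p+O(|t|^{p+1}),$$
  where $\pi_k$ now collects the terms of degrees $2,\dots,p-1$. Lemma 6.2 gives
  $$L(k)=U(k)-\log N_k+\sum_ic_{i,p}(k)\,U_i^{(p)}(b_i\cdot k)+o(|k|^{-p}).$$
  By $(\mathrm H_1),\dots,(\mathrm H_{p-1})$, the function $z\cdot t+\pi_k(t)$ is a sum over groups of functions of $(k_I,t_I)$. So the integral $N_k$ factorizes over groups, and $\log N_k$ is additive. Thus the functions $U_i^{(p)}$ satisfy $(\mathrm R_p)$, and Lemma 6.4 gives $(\mathrm H_p)$.

Finally, let row $i$ be spread, with $b_{i\ell}b_{i\ell'}\ne0$ for some $\ell,\ell'$ in distinct groups. Since $p_0\ge3$, statement $(\mathrm H_{p_0})$ yields
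$$0=\partial_\ell\partial_{\ell'}(a_i\cdot\nabla)^{p_0-2}U(k)=b_{i\ell}b_{i\ell'}\,U_i^{(p_0)}(b_i\cdot k).\qquad∎$$

## 6. Appendix 2 – Lemmas

**Lemma 6.1 (Splitting off a block)**

*Assume (I) and that the source densities are positive. If $|I|$ rows of $B$ are supported in a set $I$ of coordinates, then all other rows vanish on $I$.*

**Proof.** The vector $X_I$ is an invertible linear image of the corresponding sources. So it has a positive density and is independent of every other source $S_i$.

Conditionally on $K_I=k_I$, the law of such an $S_i$ does not depend on $k_I$. By (I), neither does the law of $K_{I^c}$. But $S_i-b_{i,I^c}\cdot K_{I^c}$ is within a fixed constant of $b_{i,I}\cdot k_I$. By tightness, $b_{i,I}\cdot k_I$ is bounded over $k_I\in\mathbb Z^I$. Hence $b_{i,I}=0$. ∎

The remaining lemmas are stated under the assumptions of Proposition 5.1.

**Lemma 6.2 (Laplace's method at a corner)**

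*Let $|\pi_k(t)|\le C|t|^2$ on the support of $w_k$, and let $z=\nabla U(k)$. Put $N_k=\int w_k(t)e^{-z\cdot t-\pi_k(t)}dt$, and let $\mu_k$ be the probability measure obtained by normalizing this integrand. As $k\to\infty$ obliquely,*
$$N_k=\big(1+O(|k|^{-2})\big)\prod_\ell|z_\ell|^{-r},\qquad \int t^\alpha d\mu_k\sim(Qk)^{-\alpha}\,\mathbb E\xi^\alpha .$$
*In particular, $\int|t|^pd\mu_k=O(|k|^{-p})$ for every integer $p\ge0$.*

**Proof.** By (4), $z_\ell\sim q_\ell k_\ell$. We have $0\le\kappa(t)\le t^{r-1}/(r-1)!$ for $t>0$, with equality on the right for $t<1$.

Substitute $t_\ell=\xi_\ell/z_\ell$. The measure $\prod_\ell|z_\ell|^r\,w_k(t)e^{-z\cdot t}dt$ becomes a measure dominated by the law of $\xi$. The two agree on $\{\xi_\ell<|z_\ell|\text{ for all }\ell\}$, whose complement has exponentially small probability. On the bounded support of $w_k$ we have $e^{-\pi_k}=1+O(|\xi|^2/|k|^2)$. Integration gives the estimates. ∎

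**Lemma 6.3 (Almost periodicity of one term)**

*Assume $(\mathrm R_p)$, and let row $i$ be spread. Suppose that some $x$ with no zero coordinate satisfies $b_i\cdot x=0$ and $c_{i,p}(x)\ne0$. This always holds when $p=0$. Then $G_i(k)=g_i(b_i\cdot k)$ is almost periodic.*

**Proof.** Choose $\ell,\ell'$ in distinct groups with $b_{i\ell}b_{i\ell'}\ne0$. For $v\in\mathbb Z^d$ put $t=b_i\cdot v$. Consider those $v$ for which the three vectors
$$te_\ell/b_{i\ell},\qquad te_{\ell'}/b_{i\ell'},\qquad ta_i$$
lie within $\epsilon$ of vectors $u\in\mathbb Ze_\ell$, $u'\in\mathbb Ze_{\ell'}$ and $u''\in\mathbb Z^d$ respectively. The set of such $v$ contains a Bohr set.

Fix one of them and put $\mathcal D=\Delta_u\Delta_{u'}\Delta_{u''}$. This operator annihilates additive functions. The Lipschitz property gives, with $C$ independent of $v$,
$$\|\mathcal DG_{i'}\|_\infty\le C\epsilon\quad(i'\ne i),\qquad \|\mathcal DG_i-\Delta_v^3G_i\|_\infty\le C\epsilon .$$

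Fix $k\in\mathbb Z^d$. Along a suitable sequence of integers $n\to\infty$, there are $v_n\in\mathbb Z^d$ with $|v_n-nx|\to0$. Then $k+v_n\to\infty$ obliquely, while $b_i\cdot v_n\to0$. Apply $n^p\mathcal D$ to $(\mathrm R_p)$ at $k+v_n$. Since the coefficients are continuous and homogeneous of degree $-p$,
$$\sum_{i'}c_{i',p}(x)\,\mathcal DG_{i'}(k+v_n)\to0 .$$
Also $\mathcal DG_i(k+v_n)\to\mathcal DG_i(k)$. As $c_{i,p}(x)\ne0$ and $k$ is arbitrary, we conclude that $\|\Delta_v^3G_i\|_\infty\le C\epsilon$.

Every bounded sequence $F$ satisfies Landau's inequality
$$\|\Delta_vF\|_\infty\le\frac{2\|F\|_\infty}N+N\|\Delta_v^2F\|_\infty,\qquad N=1,2,\dots,$$
which follows from $F(k+Nv)-F(k)=\sum_{n<N}\Delta_vF(k+nv)$. Apply it to $F=\Delta_vG_i$ and then to $F=G_i$. It shows that $\|\Delta_vG_i\|_\infty\to0$ as $\epsilon\to0$, uniformly over the $v$ considered. ∎

**Lemma 6.4 (Separation of coefficients)**

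*Assume $(\mathrm R_p)$ with $p\ge1$, and that $G_i(k)=g_i(b_i\cdot k)$ is almost periodic for every spread row. For $|\alpha|=p$, the sequence $\sum_ib_i^\alpha G_i(k)$ vanishes if the support of $\alpha$ meets two groups. It depends only on $k_I$ if that support lies in the group $I$.*

**Proof.** The contribution of a row that is not spread already has these properties. For $x\in(0,\infty)^d$ and $m\in\mathbb Z^d$, put
$$F(x,m)=\sum_{i\text{ spread}}c_{i,p}(x)\,G_i(m).$$

Fix $\eta>0$. The integers $n$ such that $\|\Delta_{ne_\ell}G_i\|_\infty\le\eta$ for all $\ell$ and all spread $i$ have bounded gaps. Let $\nu(y)$ be such an integer nearest to $y$, and set $k_\ell=m_\ell+\nu(Rx_\ell)$.

As $R\to\infty$, $k\to\infty$ obliquely and
$$R^p\sum_{i\text{ spread}}c_{i,p}(k)\,G_i(k)=F(x,m)+O(\eta)+o(1).$$
Each $k_I$ depends only on $(x_I,m_I)$. So by $(\mathrm R_p)$, every fixed double difference of $F$ in two distinct groups of variables $(x_I,m_I)$ is $O(\eta)$. Letting $\eta\to0$, we find that $F$ is additive in these groups.

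Now $F$ is a polynomial in $1/x_1,\dots,1/x_d$. Its coefficient of $x^{-\alpha}$ is a positive multiple of $\sum_{i\text{ spread}}b_i^\alpha G_i(m)$. Comparing coefficients gives the result. ∎

**Lemma 6.5 (Only a balanced row hides a derivative)**

*If row $i$ is mixed and not balanced, then for every $p\ge1$ there is an $x$ with no zero coordinate such that $b_i\cdot x=0$ and $c_{i,p}(x)\ne0$.*

**Proof.** Suppose first that the row has at least three nonzero entries, one of them $b_{i\ell}$. Within the hyperplane $b_i\cdot x=0$, we can let $x_\ell\to0$ while the other coordinates have nonzero limits. The term in $x_\ell^{-p}$ then dominates $c_{i,p}(x)$.

Suppose now that the only nonzero entries are $b_{i\ell}$ and $b_{i\ell'}$. On the hyperplane,
$$p!\,c_{i,p}(x)=\mathbb E(y\xi_\ell+y'\xi_{\ell'})^p,\qquad \frac y{y'}=-\frac{b_{i\ell}^2/q_\ell}{b_{i\ell'}^2/q_{\ell'}} .$$
For even $p$ this moment is positive. For odd $p$ it is strictly increasing in $y$, and by symmetry it vanishes at $y=-y'$. So it vanishes only if the row is balanced. ∎
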